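# ANALYTIC ITERATIVE METHODS WITH A UNIFORM SPEED OF CONVERGENCE IN $\mathbb C^d$ SATISFY A POLYNOMIAL ERROR EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Chebyshev–Halley methods, their variants, and all other analytic iterations in $\mathbb C^d$ whose derivative vanishes at the solution. Suppose that all complex starting points on some small sphere around the solution give, at every step, the same number of correct digits up to a fixed factor. We prove that the method then has exact R-order $p=\mu^{1/d}$, where $\mu$ is the multiplicity of the iteration function. Moreover, after a one-to-one polynomial substitution and the grouping of $k$ steps, where $k$ divides $d$, it satisfies a nondegenerate error equation of integer order $p^k$. The converse also holds. For such methods the computational order of convergence, measured through this substitution, tends to $p$ from every nearby starting point, although the usual one may have no limit. Examples show that the substitution, the grouping, complex starting points and finite dimension are all needed.

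*2020 Mathematics Subject Classification*: 65H10, 32H50, 13A18.

*Key words and phrases*: Chebyshev–Halley method, R-order, Q-order, computational order of convergence, error equation, valuation.

## 1. Introduction

Let $F$ be an analytic map from an open subset of $\mathbb C^d$ into $\mathbb C^d$, and let $x^*$ be a solution of

$$F(x)=0 \tag{1.1}$$

at which $F'(x^*)$ is invertible. Many methods for computing $x^*$ have the form

$$x_{n+1}=x_n-h(L_F(x_n))F'(x_n)^{-1}F(x_n), \tag{1.2}$$

where $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. The choice $h=1$ gives Newton's method, and $h(t)=1+\frac t2(1-\delta t)^{-1}$ gives the Chebyshev–Halley methods of Gutiérrez and Hernández [11]. Wang and Kou [19] replace the latter function by its cubic Taylor polynomial and add a second substep. Each of these methods can be written as

$$x_{n+1}=G(x_n),\qquad G\text{ analytic near }x^*,\quad G(x^*)=x^*,\quad G'(x^*)=0. \tag{1.3}$$

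The order of (1.3) is traditionally read from an error equation

$$x_{n+1}-x^*=P(x_n-x^*)+O(\|x_n-x^*\|^{q+1}), \tag{1.4}$$

where $P$ is a homogeneous polynomial map of degree $q$. If $P$ is nondegenerate, that is, vanishes only at the origin, then all sequences starting near $x^*$, but not at it, have Q-order $q$.

Argyros and George [1] analyze the methods of [19] without such expansions. Their error bounds depend only on the distance to the solution. They obtain the order from the computational order of convergence (COC)

$$\xi_n=\frac{\ln(e_{n+2}/e_{n+1})}{\ln(e_{n+1}/e_n)}, \tag{1.5}$$

where $e_n=\|x_n-x^*\|$ or $e_n=\|x_{n+1}-x_n\|$. Reading the order from a single run presupposes that the speed does not depend on the starting point. We ask which methods have this property, and whether they can have it without any error equation.

The following example shows that (1.4) does not account for all of them. Let

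$$F(z)=(z_1+z_2^3,\ z_2+z_1^4),\qquad x^*=0. \tag{1.6}$$

Every Chebyshev–Halley method has exact R-order $\sqrt{12}$ from every small nonzero starting point. On an open set of starting points its COC alternates between values tending to $9/2$ and $8/3$ (see Example 4.1).

We give a complete answer for iterations (1.3) whose speed is uniform over a small complex sphere, in the sense of condition $(\mathcal C_1)$ below. This happens if and only if a nondegenerate error equation holds for some iterate $G^k$, with the error $x-x^*$ replaced by a one-to-one polynomial function of it. A second equivalent condition is an equality between two invariants of the Taylor series of $G$. It follows that the $d$th power of the order is an integer, and that the property, when it holds, is determined by finitely many derivatives of $G$ at $x^*$.

For general sequences an R-order does not imply a Q-order, and it is the Q-order that the COC detects; see Potra [17] and Cătinaş [6]. Iterations with a nondegenerate leading term were studied by Hubbard and Papadopol [12]. The closest earlier work is two-dimensional. Favre and Jonsson [9] proved that if $d=2$ and $\det G'\not\equiv0$, then all starting points outside a pluripolar set have the same exact R-order, which is a quadratic integer. Their method of invariant valuations was developed further in [8, 10]. It relies on the tree structure of the space of valuations in dimension two, and our contribution concerns $d\ge3$. We also construct an invariant valuation, and we pass from it to polynomials by a theorem of Birkar, Cascini, Hacon and McKernan [2].

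Section 2 contains the main theorem and its consequences. The principal step of the proof is carried out in Section 3. Examples are given in Section 4.

## 2. Local convergence

Let $G$ be as in (1.3). We take $x^*=0$ and use the Euclidean norm. A radius $\rho\in(0,1)$ is *admissible* if $G$ is analytic near the ball $\|z\|\le\rho$ and satisfies $\|G(z)\|\le\|z\|/2$ on it.

Let $c_n$ be the lowest degree of a term in the Taylor series of the iterate $G^n$. If $0$ is an isolated zero of $G$, we denote its multiplicity by $\mu$. This is the number of solutions near $0$ of $G(z)=y$ for a small generic $y$. We consider the following conditions $(\mathcal C)$.

$(\mathcal C_1)$ There exist an admissible $\rho$ and $K\ge1$ such that any two sequences (1.3) with $\|x_0\|=\|y_0\|=\rho$ have nonzero terms and satisfy
$$|\ln\|x_n\||\le K\,|\ln\|y_n\||\qquad\text{for each }n=0,1,\dots$$

$(\mathcal C_2)$ The origin is an isolated zero of $G$, and $\lim_{n\to\infty}c_n^{1/n}=\mu^{1/d}$.

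$(\mathcal C_3)$ There exist integers $k\ge1$ and $q\ge2$, a one-to-one polynomial map $E:\mathbb C^d\to\mathbb C^m$ with $E(0)=0$, a homogeneous polynomial map $P:\mathbb C^m\to\mathbb C^m$ of degree $q$, and $a>0$ such that, near $0$,
$$E(G^k(z))=P(E(z))+O(\|z\|\,\|E(z)\|^q),\qquad \|P(E(z))\|\ge a\|E(z)\|^q. \tag{2.1}$$

$(\mathcal C_4)$ There exist $p>1$ and $M\ge1$ such that, for every $x_0$ near $0$,
$$\|x_0\|^{Mp^n}\le\|x_n\|\le\|x_0\|^{p^n/M}\qquad\text{for each }n=0,1,\dots$$

We need some standard local algebra. Let $R$ be the ring of convergent power series in $z_1,\dots,z_d$, and let $\mathfrak m$ be its maximal ideal. We call a proper ideal *primary* if it contains a power of $\mathfrak m$. The multiplicity of a primary ideal is
$$e(\mathfrak b)=\lim_{j\to\infty} d!\,j^{-d}\dim R/\mathfrak b^j.$$
It reverses inclusions, $e(\mathfrak m)=1$, and $e(\mathfrak b^j)=j^de(\mathfrak b)$.

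A function $f$ belongs to the integral closure $\overline{\mathfrak b}$ of $\mathfrak b=(g_1,\dots,g_r)$ if and only if $|f|\le C\max_i|g_i|$ near $0$. Equivalently, $\operatorname{ord}(f\circ\gamma)\ge\min_i\operatorname{ord}(g_i\circ\gamma)$ for every analytic arc $\gamma$ with $\gamma(0)=0$ [15]. One has $e(\overline{\mathfrak b})=e(\mathfrak b)$. Conversely, Rees's theorem [18] states that for primary ideals

$$\mathfrak b\subseteq\mathfrak c\ \text{ and }\ e(\mathfrak b)=e(\mathfrak c)\quad\Longrightarrow\quad\mathfrak c\subseteq\overline{\mathfrak b}. \tag{2.2}$$

Put $\varphi f=f\circ G$. Let $\varphi\mathfrak b$ be the ideal generated by the $\varphi f$ with $f\in\mathfrak b$, and let $I_j=\varphi^j\mathfrak m$. If $0$ is an isolated zero of $G$, then $\varphi$ is injective and $R$ is free of rank $\mu$ over its image. Hence, for primary $\mathfrak b$,

$$\dim R/\varphi^j\mathfrak b=\mu^j\dim R/\mathfrak b,\qquad e(\varphi^j\mathfrak b)=\mu^je(\mathfrak b). \tag{2.3}$$

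Since $I_j\subseteq\mathfrak m^{c_j}$, this gives

$$c_j^{\,d}\le\mu^j. \tag{2.4}$$

Thus $(\mathcal C_2)$ says that $c_n$ has the largest growth rate that the multiplicity permits.

**Theorem 2.1.** *Let $G$ satisfy* (1.3) *in $\mathbb C^d$. Then the conditions $(\mathcal C_1)$–$(\mathcal C_4)$ are equivalent. If they hold, then*
$$p=q^{1/k}=\mu^{1/d}.$$
*Moreover, in $(\mathcal C_3)$ one can take for $k$ the least positive integer such that $p^k$ is an integer, and this $k$ divides $d$.*

*Proof.* $(\mathcal C_1)\Rightarrow(\mathcal C_2)$. We may assume that $K$ is an integer. Let $S$ be the sphere of radius $\rho$. The map $G^n$ has no zero on $S$, so its zeros inside $S$ form a compact analytic set, which is finite. In particular, $0$ is an isolated zero.

The topological degree of $G^n$ on the ball, with respect to a point $y\notin G^n(S)$, is locally constant in $y$. It is positive for $y=0$ and zero for $\|y\|>2^{-n}\rho$. Hence every path from $0$ to such a point $y$ meets $G^n(S)$.

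Let $\gamma$ be a nonconstant analytic arc with $\gamma(0)=0$, and choose $t_0>0$ such that $\gamma\ne0$ on $(0,t_0]$. For each large $n$ there are $t_n\in(0,t_0]$ and $s_n\in S$ with $\gamma(t_n)=G^n(s_n)$. Then $t_n\to0$, so for fixed $j$,

$$\frac{\operatorname{ord}(G^j\circ\gamma)}{\operatorname{ord}\gamma}=\lim_{n\to\infty}\frac{\ln\|G^{n+j}(s_n)\|}{\ln\|G^n(s_n)\|}. \tag{2.5}$$

Put $\lambda_n=\min_S|\ln\|G^n\||$. By $(\mathcal C_1)$, the $n$th quotient on the right lies between $K^{-1}\lambda_{n+j}/\lambda_n$ and $K\lambda_{n+j}/\lambda_n$. The values of (2.5) for two arcs therefore differ by a factor of at most $K^2$. For a generic line the value is $c_j$. Thus (2.5) is at most $K^2c_j$ for every arc, and $\mathfrak m^{K^2c_j}\subseteq\overline{I_j}$. Taking multiplicities, we get $\mu^j\le(K^2c_j)^d$. Together with (2.4), this proves $(\mathcal C_2)$.

$(\mathcal C_2)\Rightarrow(\mathcal C_3)$. Put $p=\mu^{1/d}$, let $k$ be the least positive integer for which $p^k$ is an integer, and put $q=p^k$. The integers $j$ with $p^j\in\mathbb Q$ form a group containing $d$. Since $p$ is an algebraic integer, this group is generated by $k$, so $k$ divides $d$.

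By Theorem 3.5 below, there are polynomials $f_1,\dots,f_r$ whose only common zero is $0$ and whose ideal $\mathfrak a\subset R$ satisfies

$$\varphi^k\mathfrak a\subseteq\mathfrak a^q. \tag{2.6}$$

Let $E$ have the components $f_i$ and $z_jf_i$. This map is one-to-one, and its components generate $\mathfrak a$. By (2.6), each component of $E\circ G^k$ is a form of degree $q$ in the components of $E$, with coefficients in $R$. Evaluating these coefficients at $0$ defines $P$ and gives the first formula in (2.1). By (2.3),
$$e(\varphi^k\mathfrak a)=\mu^ke(\mathfrak a)=q^de(\mathfrak a)=e(\mathfrak a^q).$$
Now (2.2) shows that $\|E(z)\|^q\le C\|E(G^k(z))\|$ near $0$. The second formula in (2.1) follows.

$(\mathcal C_3)\Rightarrow(\mathcal C_4)$. Put $\ell(z)=-\ln\|E(z)\|$. Since $0$ is an isolated zero of $E$, the Nullstellensatz gives $N$ and $C$ with

$$C^{-1}\|z\|^N\le\|E(z)\|\le C\|z\| \tag{2.7}$$

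near $0$. So $\ell(z)/|\ln\|z\||$ lies between two positive constants there. By (2.1),

$$|\ell(G^k(z))-q\,\ell(z)|\le C' \tag{2.8}$$

for small $z\neq0$. Induction gives
$$|\ell(x_{kj})-q^j\ell(x_0)|\le C'q^j\le\tfrac12q^j\ell(x_0)$$
if $x_0$ is small enough. This proves $(\mathcal C_4)$ with $p=q^{1/k}$ for the multiples of $k$. The other indices follow, with a larger $M$, because $\|x_n\|$ decreases.

$(\mathcal C_4)\Rightarrow(\mathcal C_1)$. Take $K=M^2$ and $\rho$ small.

Finally, letting $x_0\to0$ along a generic line in $(\mathcal C_4)$, we get $p^n/M\le c_n\le Mp^n$. By $(\mathcal C_2)$, the number $p$ in $(\mathcal C_4)$ must be $\mu^{1/d}$. The same then holds for $q^{1/k}$ in $(\mathcal C_3)$. ∎

Next, we describe what the COC measures for these methods.

**Corollary 2.2.** *Suppose that the conditions $(\mathcal C)$ hold, and let $x_0\ne0$ be sufficiently small.*

(i) *If* (1.5) *is evaluated with $e_n=\prod_{i=0}^{k-1}\|E(x_{n+i})\|^{p^{-i}}$, then $\xi_n=p+O(p^{-n})$.*

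(ii) *If it is evaluated with $e_n=\|x_n\|$ or $e_n=\|x_{n+1}-x_n\|$, then $(\xi_0\cdots\xi_{n-1})^{1/n}=p+O(1/n)$. In particular, $\mu^{1/d}$ is the only possible limit of the usual COC.*

(iii) *There is an integer $N_0$ such that* (2.8) *and $(\mathcal C_4)$ hold, with the same $E$, $k$, $q$ and $p$, for every map $\widetilde G$, analytic or not, that satisfies $\widetilde G(z)=G(z)+O(\|z\|^{N_0})$.*

*Proof.* (i) Put $\Lambda_n=-\ln e_n$. By (2.8),
$$\Lambda_{n+1}-p\Lambda_n=p^{1-k}\big(\ell(x_{n+k})-q\,\ell(x_n)\big)=O(1).$$
Hence $\Lambda_n=\Lambda p^n+O(1)$ for some $\Lambda$. We have $\Lambda>0$ since $\Lambda_n\to\infty$, and the claim follows.

(ii) Both choices satisfy $e_{n+1}\le Ce_n^2$. Together with $(\mathcal C_4)$, this shows that $p^{-n}\ln(e_n/e_{n+1})$ lies between two positive constants. It remains to note that $\xi_0\cdots\xi_{n-1}=\ln(e_n/e_{n+1})/\ln(e_0/e_1)$.

(iii) Take $N_0>Nq$, with $N$ as in (2.7). Then
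$$E(\widetilde G^k(z))-E(G^k(z))=O(\|z\|^{N_0})=o(\|E(z)\|^q).$$
So (2.8) persists, and $(\mathcal C_4)$ follows as before. ∎

**Remark 2.3.** (a) Part (iii) applies to real equations of finite smoothness. Suppose that method (1.2) satisfies $(\mathcal C)$ for a real polynomial map $F_0$. Let $F$ be of class $C^{N_0+2}$, with the same derivatives as $F_0$ at $0$ up to that order. The two iteration functions differ by $O(\|z\|^{N_0})$, so $(\mathcal C_4)$ holds for $F$ and all small real starting points.

(b) Real starting points do not suffice in $(\mathcal C_1)$. Let
$$G(z)=(z_1^2z_2^2+\sigma,\ z_1^2+\sigma),\qquad\sigma=(z_1^2+z_2^2)^3,\qquad p=1+\sqrt5.$$
Let $W_+(z)$ and $W_-(z)$ be the larger and the smaller of $|z_1|^{2/p}$ and $|z_2|$. Since $p^2/2=p+2<6$, for small real $z$ we have
$$W_+(G(z))\le9W_+(z)^p,\qquad W_-(G(z))\ge\max\{W_-(z)^p,\|z\|^6\}.$$
Thus $(\mathcal C_4)$ holds for real $x_0$. However, no positive power of $p$ is an integer.

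(c) The theorem fails in infinite dimension. On the complex space $\ell^\infty(\mathbb Z)$, define
$$G(z)_i=z_{i+1}^{m_i},\qquad m_i=3+\lfloor(i+1)\theta\rfloor-\lfloor i\theta\rfloor,\qquad 0<\theta<1.$$
Each product of $n$ consecutive exponents is within a factor $4/3$ of $p^n$, where $p=3(4/3)^\theta$. So $(\mathcal C_4)$ holds, and $p$ can be any number in $(3,4)$.

(d) The constant $K$ in $(\mathcal C_1)$ is independent of the starting points. We have not determined whether it may be allowed to depend on them.

## 3. Construction of the error equation

In this section we assume $(\mathcal C_2)$. We put $p=\mu^{1/d}$, and $q=p^k$ is the least positive power of $p$ that is an integer. If $d=1$, then $\mathfrak a=\mathfrak m$ satisfies (2.6), so let $d\ge2$.

A *valuation* is a function $v:R\to[0,\infty]$ that vanishes on the nonzero constants and satisfies
$$v(fg)=v(f)+v(g),\qquad v(f+g)\ge\min\{v(f),v(g)\},\qquad v(0)=\infty,\qquad0<v(\mathfrak m)<\infty.$$
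Here $v(\mathfrak b)=\min_{f\in\mathfrak b}v(f)$. Valuations are ordered and topologized pointwise. We always have $v\ge v(\mathfrak m)\operatorname{ord}$, so $v$ is determined by its values on polynomials. The function $v\circ\varphi$ is again a valuation.

A *model* is a projective birational morphism $\pi:X\to\mathbb C^d$ such that:

- $X$ is smooth and $\pi$ is an isomorphism away from $0$;
- $\pi^{-1}(0)$ is a simple normal crossing divisor, with components $Z_1,\dots,Z_r$ whose intersections are irreducible or empty;
- $\pi$ resolves $\mathfrak m$.

Here $\pi$ *resolves* an ideal if the ideal becomes locally principal on $X$. By Hironaka's theorem, any model is dominated by one that resolves finitely many given primary ideals.

Let $\alpha\in[0,\infty)^r$ be nonzero, and suppose that the $Z_i$ with $\alpha_i>0$ have a common point. Choose coordinates there that include equations of these $Z_i$. Give these equations the weights $\alpha_i$, and the other coordinates weight $0$. The least weight of a monomial in $f\circ\pi$ defines a valuation $v_\alpha(f)$. Such valuations are called *quasi-monomial*. If $\alpha$ is rational, then $v_\alpha$ is *divisorial*, that is, a positive multiple of the order of vanishing along an exceptional component of some model [4, §1.4].

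We use the following known facts.

$(\mathcal V_1)$ The set $\Delta_\pi=\{v_\alpha:v_\alpha(\mathfrak m)=1\}$ is a contractible finite simplicial complex. There is a continuous, positively homogeneous retraction $r_\pi$ of the space of valuations onto the set of all $v_\alpha$. It satisfies $r_\pi v\le v$, and $(r_\pi v)(\mathfrak b)=v(\mathfrak b)$ for each primary ideal $\mathfrak b$ resolved by $\pi$ (see [4, Introduction and §1] and [13, §4]).

$(\mathcal V_2)$ Each quasi-monomial valuation satisfies $v\le C\operatorname{ord}$ for some $C$ [7, Corollary 2.5].

$(\mathcal V_3)$ For a projective birational morphism from a normal variety onto $\mathbb C^d$, there is an effective exceptional divisor $Z$ such that $-Z$ is relatively ample [14, Lemma 2.62].

On a model, $-lZ$ and $-lZ-Z_i$ are therefore relatively very ample for large $l$. Their direct images are primary ideals $\mathfrak b_0,\mathfrak b_1,\dots,\mathfrak b_r$ resolved by $\pi$. The model is the blow-up of $\mathfrak b_0$, and

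$$v_\alpha(\mathfrak b_i)-v_\alpha(\mathfrak b_0)=\alpha_i. \tag{3.1}$$

**Lemma 3.1.** *There is a quasi-monomial valuation $v$ with $v\circ\varphi\ge pv$.*

*Proof.* Fix $N\ge d$ and a model $\pi$ resolving $I_0,\dots,I_N$. The map
$$v\mapsto r_\pi(v\circ\varphi)/v(I_1)$$
sends $\Delta_\pi$ continuously into itself. By $(\mathcal V_1)$ and the Lefschetz theorem, it has a fixed point $v$. Put $\lambda=\lambda_N=v(I_1)$. Then $(\mathcal V_1)$ gives

$$v\circ\varphi\ge\lambda v,\qquad v(I_j)=\lambda^j\quad\text{for }0\le j\le N. \tag{3.2}$$

By the inequality in (3.2), together with $(\mathcal V_2)$ and (2.4), we have $\lambda^n\le v(I_n)\le Cc_n\le Cp^n$ for all $n$. Also $\lambda^N=v(I_N)\ge c_N$. Thus $c_N^{1/N}\le\lambda_N\le p$, and $(\mathcal C_2)$ shows that $\lambda_N\to p$.

We claim that the $\lambda_N$ take only finitely many values. For $0\le j\le d$, choose a component of $G^j$ with value $\lambda^j$, and let $g_j$ be its Taylor polynomial of degree $\mu$. The remainder has value greater than $\mu\ge\lambda^j$, so $v(g_j)=\lambda^j$. There are only finitely many possible tuples $(g_0,\dots,g_d)$, independently of $N$.

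Each tuple consists of $d+1$ polynomials in $d$ variables, so it satisfies a nonzero polynomial relation. Fix one relation for each tuple. In this relation, two distinct monomials in $g_0,\dots,g_d$ must have the same value under $v$. If their exponent vectors are $\beta\ne\beta'$, then
$$\sum_{j=0}^d(\beta_j-\beta_j')\lambda^j=0.$$
Hence $\lambda_N$ is a root of one of finitely many nonzero polynomials. This proves the claim, and so $\lambda_N=p$ for large $N$. ∎

The next lemma uses the equality $\mu=p^d$ to turn such inequalities into equalities. Its counting argument is similar to the one behind the strict monotonicity of volumes of valuations in [16].

**Lemma 3.2.** *Let $j\ge1$, and let $w$ be a quasi-monomial valuation.*

(i) *If a valuation $u$ satisfies $u\circ\varphi^j\ge p^ju$ and $w\circ\varphi^j\ge p^ju$, then $w\ge u$.*

(ii) *If $w\circ\varphi^j\ge p^jw$, then $w\circ\varphi^j=p^jw$.*

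*Proof.* (i) For $t>0$, define primary ideals
$$\mathfrak u_t=\{f:u(f)\ge t\},\qquad\mathfrak w_t=\{f:w(f)\ge t\}.$$
Put $s=p^j$ and $L(t)=\dim R/\mathfrak u_t$. The hypotheses give $\varphi^j\mathfrak u_t\subseteq\mathfrak u_{st}\cap\mathfrak w_{st}$. By (2.3),

$$L(st)+\dim\frac{\mathfrak u_{st}}{\mathfrak u_{st}\cap\mathfrak w_{st}}\le s^dL(t). \tag{3.3}$$

Suppose that $w(f)<b\le u(f)$ for some $f\in R$ and some real $b$. For large $T$, put $n=\lceil T/b\rceil$. Then $T'=T-nw(f)$ is at least a fixed positive multiple of $T$. Multiplication by $f^n$ induces an injection
$$R/\mathfrak w_{T'}\longrightarrow\mathfrak u_T/(\mathfrak u_T\cap\mathfrak w_T).$$
By $(\mathcal V_2)$ we have $\mathfrak w_{T'}\subseteq\mathfrak m^{\lceil T'/C\rceil}$. So the space on the left has dimension at least $\varepsilon T^d$, for a fixed $\varepsilon>0$. Taking $T=st$ in (3.3), we obtain
$$\frac{L(st)}{(st)^d}\le\frac{L(t)}{t^d}-\varepsilon\qquad\text{for all large }t.$$
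Iterating this inequality makes $L$ negative, which is impossible.

(ii) Let $u=p^{-j}w\circ\varphi^j$, so that $u\ge w$. Then $u\circ\varphi^j\ge w\circ\varphi^j=p^ju$. Part (i) gives $w\ge u$. ∎

From now on put $\psi=\varphi^k$.

**Lemma 3.3.** *There is a divisorial valuation $\nu$ with $\nu\circ\psi=q\nu$.*

*Proof.* By Lemmas 3.1 and 3.2(ii), there is a valuation $v_\alpha$ on a model $\pi$ with $v_\alpha\circ\psi=qv_\alpha$. Let $V$ be the smallest subspace of $\mathbb R^r$ that is defined over $\mathbb Q$ and contains $\alpha$. Points $\beta\in V$ near $\alpha$ are nonnegative and have the same support as $\alpha$.

For a primary ideal $\mathfrak b$, the function $\beta\mapsto v_\beta(\mathfrak b)$ is a minimum of finitely many linear forms with integer coefficients. Forms that agree at $\alpha$ agree on $V$. So near $\alpha$ in $V$ this function is a single such form. Since $q$ is an integer, the same is true of
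$$v_\beta(\psi\mathfrak b_i)-qv_\beta(\mathfrak b_i),\qquad0\le i\le r.$$
These forms vanish at $\alpha$, and hence on $V$.

Choose a rational $\beta\in V$ near $\alpha$. Then $r_\pi(v_\beta\circ\psi)$ and $qv_\beta$ take the same values on $\mathfrak b_0,\dots,\mathfrak b_r$, so they coincide by (3.1). Thus $v_\beta\circ\psi\ge qv_\beta$, and Lemma 3.2(ii) gives equality. ∎

The *log discrepancy* of a divisorial valuation $w=t\operatorname{ord}_Z$, where $Z$ lies on a model $\pi$, is
$$A(w)=t\big(1+\operatorname{ord}_Z(\det d\pi)\big)>0.$$
It does not depend on the model. We now apply the ramification formula to it, as is customary for singularities that admit an endomorphism [5, 8].

**Lemma 3.4.** *Every divisorial valuation $w\ge\nu$ satisfies $A(w)\ge A(\nu)$.*

*Proof.* Let $J=\det(G^k)'$. We first recall why each divisorial $w$ equals $w'\circ\psi$ for some divisorial $w'$, and why every such pair satisfies

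$$A(w)=A(w')+w'(J). \tag{3.4}$$

Let $w$ correspond to a component $Z$ of a model $X$, which is the blow-up of $\mathfrak b_0$. Let $X'$ be a model resolving $\psi\mathfrak b_0$. Near the exceptional set, $G^k$ lifts to a holomorphic map from $X'$ to $X$. Since $G^k$ is a finite open germ, the lift maps the exceptional set onto the exceptional set. Hence some component $Z'$ is mapped onto $Z$.

If $w'$ is given in advance, we choose $X'$ to contain its divisor $Z'$. This divisor is mapped onto $Z$ because $w'\circ\psi=w$. In both cases, at a general point of $Z'$ the lift has the form $(y_1,\dots,y_d)\mapsto(y_1^b,y_2,\dots,y_d)$ in suitable coordinates. Thus $\operatorname{ord}_{Z'}\circ\psi=b\operatorname{ord}_Z$. The chain rule gives
$$b\big(A(\operatorname{ord}_Z)-1\big)+b-1=A(\operatorname{ord}_{Z'})-1+\operatorname{ord}_{Z'}(J),$$
which is (3.4) after scaling.

Applying (3.4) to $\nu\circ\psi=q\nu$, we find $\nu(J)=(q-1)A(\nu)$. Let $A_0\ge0$ be the infimum of $A(w)$ over all divisorial $w\ge\nu$. For such a $w$, choose a divisorial $w'$ with $w'\circ\psi=qw\ge q\nu$. By Lemma 3.2(i) we have $w'\ge\nu$. Therefore
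$$qA(w)=A(w')+w'(J)\ge A_0+(q-1)A(\nu).$$
Taking the infimum over $w$, we obtain $A_0\ge A(\nu)$. ∎

Lemma 3.4 means that $\nu$ computes a log canonical threshold. The passage from this property to finite generation is due to Blum [3]. We include the argument.

**Theorem 3.5.** *Suppose that $(\mathcal C_2)$ holds. Then there are polynomials, with the origin as their only common zero, whose ideal $\mathfrak a\subset R$ satisfies $\varphi^k\mathfrak a\subseteq\mathfrak a^q$.*

*Proof.* Scale $\nu$ so that $\nu=\operatorname{ord}_Z$, and put
$$\mathfrak a_j=\{f\in\mathbb C[z]:\nu(f)\ge j\},\qquad w(\mathfrak a_\bullet)=\inf_{j\ge1}w(\mathfrak a_j)/j.$$
For $j\ge1$, the ideal $\mathfrak a_j$ vanishes only at $0$, and $\mathfrak a_jR=\{f\in R:\nu(f)\ge j\}$. Its log canonical threshold is $\operatorname{lct}(\mathfrak a_j)=\inf_wA(w)/w(\mathfrak a_j)$, where $w$ runs over the divisorial valuations. By [13, §2],

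$$\lim_{j\to\infty}j\operatorname{lct}(\mathfrak a_j)=\inf_w\frac{A(w)}{w(\mathfrak a_\bullet)}. \tag{3.5}$$

If $w(\mathfrak a_\bullet)=1$, then $w\ge\nu$. Also $\nu(\mathfrak a_\bullet)=1$. By Lemma 3.4, both sides of (3.5) equal $A(\nu)$.

Choose $j$ and a positive rational $t<\operatorname{lct}(\mathfrak a_j)$ with $jt>A(\nu)-1$. Take an integer $N>t$ and general linear combinations $g_1,\dots,g_N$ of generators of $\mathfrak a_j$. Put
$$\Gamma=\frac tN\sum_{i=1}^N\operatorname{div}(g_i).$$
By Bertini's theorem, the pair $(\mathbb C^d,\Gamma)$ is Kawamata log terminal. The log discrepancy of $Z$ for this pair is at most $A(\nu)-jt<1$.

We now use [2, Corollary 1.4.3]. It states, in particular, that an exceptional divisor with log discrepancy less than $1$ over a Kawamata log terminal pair is the only exceptional divisor of some projective birational morphism from a normal $\mathbb Q$-factorial variety. Let $Y\to\mathbb C^d$ be this morphism for $Z$. By $(\mathcal V_3)$, the divisor $-Z$ is relatively ample. Hence the algebra
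$$\bigoplus_{j\ge0}H^0(Y,\mathcal O_Y(-jZ))=\bigoplus_{j\ge0}\mathfrak a_j$$
is finitely generated. So there is $l\ge1$ with $\mathfrak a_{lj}=\mathfrak a_l^{\,j}$ for all $j$.

Let $\mathfrak a=\mathfrak a_lR$. If $f\in\mathfrak a$, then $\nu(\psi f)=q\nu(f)\ge ql$. Therefore $\psi f\in\mathfrak a_{ql}R=\mathfrak a^q$. ∎

## 4. Examples

We use method (1.2) with any $h$ that is analytic at $0$ and satisfies $h(t)=1+t/2+O(t^2)$. This covers the Chebyshev–Halley methods and their polynomial truncations.

Let $F(z)=z+Q(z)$, where $Q$ is a polynomial map whose terms have degree at least $3$. Define $\widehat Q$ by multiplying each term of $Q$ of degree $j$ by $-(j-1)(j-2)/2$. For small $\varepsilon\in\mathbb C^d$, let $G^\varepsilon$ be the iteration function for the system with components $z_i+\varepsilon_iQ_i(z)$.

The function $G_i^\varepsilon$ vanishes when $\varepsilon_i=0$, because the $i$th equation is then solved in one step. Its part linear in $\varepsilon$ is
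$$\varepsilon_i\big(Q_i'(z)z-Q_i(z)-\tfrac12Q_i''(z)(z,z)\big)=\varepsilon_i\widehat Q_i(z).$$
Hence, uniformly on the closed unit polydisc,

$$G_i^\varepsilon(z)=\varepsilon_i\big(\widehat Q_i(z)+O(\|\varepsilon\|)\big). \tag{4.1}$$

Give $z_i$ a weight $w_i>0$, and suppose that every monomial of $Q_i$ has weight $pw_i$, where $p>1$. The method commutes with linear changes of variables. So (4.1), with $\varepsilon_i=t^{(p-1)w_i}$, gives

$$G_i(t^{w_1}z_1,\dots,t^{w_d}z_d)=t^{pw_i}\big(\widehat Q_i(z)+o(1)\big)\qquad\text{as }t\to0^+. \tag{4.2}$$

In particular, all monomials of $G_i-\widehat Q_i$ have weight greater than $pw_i$.

**Example 4.1.** Let $Q_i(z)=z_{i+1}^{m_i}$, with $m_i\ge3$ and indices modulo $d$. Put $p=(m_1\cdots m_d)^{1/d}$, choose weights with $m_iw_{i+1}=pw_i$, and let $W(z)=\max_i|z_i|^{1/w_i}$. By (4.2), the quotient $W(G(z))/W(z)^p$ lies between two positive constants near $0$. So $(\mathcal C_4)$ holds with this $p$. For the exponents $3,\dots,3,5$, the least possible $k$ in $(\mathcal C_3)$ is $d$.

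For the system (1.6) of the introduction we get $p=\sqrt{12}$. Scaling by $\operatorname{diag}(z_1,z_2)$ in (4.1) gives
$$G(z)=\big(-z_2^3(1+O(\|\varepsilon\|)),\ -3z_1^4(1+O(\|\varepsilon\|))\big),\qquad\varepsilon=(z_2^3/z_1,\ z_1^4/z_2).$$
Let $e^{-a_n}$ and $e^{-b_n}$ be the moduli of the coordinates of $x_n$. As long as $3b_n-a_n$ and $4a_n-b_n$ are large, we have $(a_{n+1},b_{n+1})=(3b_n,4a_n)+O(1)$.

Take $b_0$ large and $\frac32b_0<a_0<2b_0$. By induction, this recurrence holds for all $n$, and
$$(a_{2j},b_{2j})=12^j\big((a_0,b_0)+O(1)\big),\qquad(a_{2j+1},b_{2j+1})=12^j\big((3b_0,4a_0)+O(1)\big).$$
Thus $|\ln\|x_n\||$ equals $b_n+O(1)$ for even $n$ and $a_n+O(1)$ for odd $n$. It is multiplied alternately by $3+o(1)$ and $4+o(1)$. The usual COC therefore satisfies
$$\xi_{2j}\to\frac{12-3}{3-1}=\frac92,\qquad\xi_{2j+1}\to\frac{36-12}{12-3}=\frac83.$$
The geometric mean of these limits is $\sqrt{12}$, in agreement with Corollary 2.2(ii).

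**Example 4.2.** Let
$$F(z)=(z_1-z_1^6-z_2^3,\ z_2-z_2^6),$$
with weights $(1,2)$ and $p=6$. Then $\widehat Q(z)=(10z_1^6+z_2^3,\ 10z_2^6)$. Every monomial of weight at least $13$ lies in $\mathfrak m\,(z_1^2,z_2)^6$. By (4.2), condition $(\mathcal C_3)$ holds with $k=1$, $q=6$ and
$$E(z)=(z_1^2,\ z_2,\ z_1^3),\qquad P(y)=\big((10y_1^3+y_2^3)^2,\ 10y_2^6,\ 0\big).$$
So the method has exact R-order $6$ from every small nonzero starting point.

All monomials of $G^n$ have weight at least $6^n$. Since $\widehat Q$ has positive coefficients, the first component of $G^n$ contains the monomial $z_2^{6^n/2}$. Hence $c_n=6^n/2$ for $n\ge1$, and this number is unchanged by analytic changes of coordinates. The classical error equation (1.4) therefore shows order $3$ for $G$, and only half of the true order $6^n$ for every iterate $G^n$. The substitution $E$ in Theorem 2.1 cannot be omitted.

## References

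[1] I. K. Argyros and S. George, *Convergence for variants of Chebyshev–Halley methods using restricted convergence domains*, Appl. Math. (Warsaw) 46 (2019), 115–126.

[2] C. Birkar, P. Cascini, C. D. Hacon and J. McKernan, *Existence of minimal models for varieties of log general type*, J. Amer. Math. Soc. 23 (2010), 405–468.

[3] H. Blum, *On divisors computing MLD's and LCT's*, Bull. Korean Math. Soc. 58 (2021), 113–132.

[4] S. Boucksom, C. Favre and M. Jonsson, *Valuations and plurisubharmonic singularities*, Publ. Res. Inst. Math. Sci. 44 (2008), 449–494.

[5] A. Broustet and A. Höring, *Singularities of varieties admitting an endomorphism*, Math. Ann. 360 (2014), 439–456.

[6] E. Cătinaş, *A survey on the high convergence orders and computational convergence orders of sequences*, Appl. Math. Comput. 343 (2019), 1–20.

[7] L. Ein, R. Lazarsfeld and K. E. Smith, *Uniform approximation of Abhyankar valuation ideals in smooth function fields*, Amer. J. Math. 125 (2003), 409–440; numbering as in arXiv:math/0202303.

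[8] C. Favre, *Holomorphic self-maps of singular rational surfaces*, Publ. Mat. 54 (2010), 389–432.

[9] C. Favre and M. Jonsson, *Eigenvaluations*, Ann. Sci. École Norm. Sup. (4) 40 (2007), 309–349.

[10] W. Gignac and M. Ruggiero, *Growth of attraction rates for iterates of a superattracting germ in dimension two*, Indiana Univ. Math. J. 63 (2014), 1195–1234.

[11] J. M. Gutiérrez and M. A. Hernández, *A family of Chebyshev–Halley type methods in Banach spaces*, Bull. Austral. Math. Soc. 55 (1997), 113–130.

[12] J. H. Hubbard and P. Papadopol, *Superattractive fixed points in $\mathbb C^n$*, Indiana Univ. Math. J. 43 (1994), 321–365.

[13] M. Jonsson and M. Mustaţă, *Valuations and asymptotic invariants for sequences of ideals*, Ann. Inst. Fourier (Grenoble) 62 (2012), 2145–2209.

[14] J. Kollár and S. Mori, *Birational Geometry of Algebraic Varieties*, Cambridge Univ. Press, Cambridge, 1998.

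[15] M. Lejeune-Jalabert and B. Teissier, *Clôture intégrale des idéaux et équisingularité*, Ann. Fac. Sci. Toulouse Math. (6) 17 (2008), 781–859.

[16] C. Li and C. Xu, *Stability of valuations and Kollár components*, J. Eur. Math. Soc. 22 (2020), 2573–2627.

[17] F. A. Potra, *On Q-order and R-order of convergence*, J. Optim. Theory Appl. 63 (1989), 415–431.

[18] D. Rees, *$\mathfrak a$-transforms of local rings and a theorem on multiplicities of ideals*, Proc. Cambridge Philos. Soc. 57 (1961), 8–17.

[19] X. Wang and J. Kou, *Convergence on the modification of Chebyshev–Halley methods under generalized condition*, Appl. Math. Comput. 281 (2016), 243–251.
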